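\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort,square]{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\simplex}{\Delta_\Y}
\newcommand{\G}{\hat{\Gamma}}
\newcommand{\Lreg}{L^{\R,\lambda}}
\newcommand{\relint}{\mathrm{relint}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\equivs}{\equiv_{\bs}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Using Ties to Understand When a Regularizer\\ Preserves an Elicited Property}
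\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularizer added to a loss may or may not alter the optimal decisions.
The main theorem of Finocchiaro's study of fairness regularizers says that, under side conditions, the decisions are unaltered exactly when the regularizer and the loss elicit the same property.
We show that the necessity direction is false as printed, already for 0-1 loss.
We then repair the side conditions and give a short proof, which uses one subtraction and the intermediate value theorem.
None of the repaired conditions can be dropped, and they exclude no enforcing regularizer for which the printed conclusion is true.
We also treat redundant regularizers, and recover the original nonequivalence results for fairness metrics by evaluating each metric at a single distribution.
\end{abstract}

\section{Introduction}
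Fairness requirements often enter a learning algorithm as a penalty added to its loss.
A lender, for instance, might penalize a gap between the approval rates of two groups.
It is natural to ask whether such a penalty changes the decision that an ideal learner would make.
\citet{fin} poses this question in the language of property elicitation.
Theorem~1 of that paper has two parts.
The first says that a regularizer with the same minimizers as the loss changes no decisions.
The second is a converse: under side conditions, every nontrivial regularizer that changes no decisions has the same minimizers as the loss.

Our aim is a simpler proof of this theorem.
We cannot prove the converse as printed, because it is false (Examples~\ref{ex:flip} and~\ref{ex:disconnected}).
We prove it with two repairs.
First, the printed statement asks certain level sets to meet, and they must be required to meet in an interior point.
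Second, the regularizer's level sets need a connectedness condition, which is automatic when the regularizer is an expected loss.
Both repairs follow from the desired equivalence of loss and regularizer, so the result is an exact characterization.
It holds for any finite sets of outcomes and treatments, any population, and any fixed weight in $(0,1)$.

The proof rests on ties.
If regularization changes no decisions, then treatments that tie for the optimal loss also tie under the regularizer.
So on a connected region where the regularizer has a unique best treatment, that treatment minimizes the loss either everywhere or nowhere.

In \S~\ref{sec:equiv}, we state and prove the repaired theorem and extend it to redundant regularizers.
In \S~\ref{sec:binary}, we give the counterexamples and the applications to fairness metrics.

\subsection{Literature review}
The model, the question and the proposed characterization are due to \citet{fin}; all references are to the arXiv version.
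We know of no other proof, or earlier correction, of that theorem.
The argument there for the converse passes to Bayes risks and invokes the subgradient description of properties due to \citet{fk}.
It then compares the sets on which three Bayes risks are not differentiable, citing a lemma of \citet{ffw}, and ends with a perturbation argument.
Our proof uses none of these steps.
For the first part of the theorem we only condense the argument in \citep{fin}.

For objectives that are linear in the distribution, much is known about when two of them share their optimizers.
\citet{mu} characterize this through Farkas' lemma, and the level sets of finite elicitable properties are described by power diagrams \citep{ls,fk}.
Extracting constraints from distributions at which two actions tie is a familiar idea.
The closest use we know is by \citet{ps}, who ask when payments for reporting a belief leave a prior choice undistorted.
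They also observe that weak incentives pointing against the original objective can be nondistortionary, which is the phenomenon behind Example~\ref{ex:flip}.
We use no results from these works, and our main proof does not need the regularizer to be linear or even continuous.

\section{Background}
We use the setting of \citep{fin}.
The outcomes $\Y$ and treatments $\T$ are finite sets, with $|\T|\ge2$ to avoid trivialities, and $\simplex$ is the set of distributions on $\Y$.
Each of $m$ agents has an outcome distribution $p^{(i)}\in\simplex$ and a group $s^{(i)}\in\Sc$, and receives a treatment $t^{(i)}\in\T$.
For a loss $L:\T\times\Y\to\reals_+$, write
\[
L(t;p)=\mathbb{E}_{Y\sim p}L(t,Y),
\qquad
L(\bt;\bp)=\frac1m\sum_{i=1}^m L(t^{(i)};p^{(i)}).
\]
The function $L(\bt;\cdot)$ is affine, and in particular continuous.

\subsection{Regularizers}
A \emph{regularizer} is any function $\R:\T^m\times\Sc^m\times\simplex^m\to\reals_+$.
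The group vector $\bs$ is fixed throughout, so we write $\R(\bt;\bp)$.
For a weight $\lambda\in(0,1)$, the regularized loss is
\[
\Lreg(\bt;\bp)=(1-\lambda)L(\bt;\bp)+\lambda\R(\bt;\bp).
\]
We call $\R$ \emph{affine} if each $\R(\bt;\cdot)$ is affine, as is the case for any weighted sum of the agents' expected losses.

\subsection{Elicited properties}
An objective \emph{elicits} the set-valued map, or \emph{property}, that sends $\bp$ to its minimizers in $\T^m$.
We compare three properties, all with nonempty values:
\[
\G(\bp)=\argmin_{\bt}L(\bt;\bp),\qquad
H(\bp)=\argmin_{\bt}\R(\bt;\bp),\qquad
\Theta(\bp)=\argmin_{\bt}\Lreg(\bt;\bp).
\]
We write $\Theta^\lambda$ when the weight varies.

\begin{definition}
The \emph{level sets} of a property $P$ are $P_\bt=\{\bp\in\simplex^m:\bt\in P(\bp)\}$.
The property is \emph{nonredundant} if every $P_\bt$ is full-dimensional and $P(\bp)=\{\bt\}$ on its relative interior $\relint(P_\bt)$.
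Properties $P$ and $Q$ are \emph{equivalent}, written $P\equivs Q$, if $P(\bp)=Q(\bp)$ for all $\bp$.
The regularizer is \emph{nonenforcing} if $H(\bp)=\T^m$ for all $\bp$, and \emph{enforcing} otherwise.
\end{definition}

Nonredundancy is a standing assumption in \citep{fin}.
We keep it for $\G$, and state it explicitly when we need it for $H$.

\section{Equivalence of properties through ties}\label{sec:equiv}
The converse printed in \citep[Theorem~1]{fin} is the following claim.
If $\G\equivs\Theta$, then $\R$ is nonenforcing or $\G\equivs H$, provided that, when $H$ is nonredundant,
\begin{equation}\label{eq:printed}
H_\bt\cap\G_\bt\cap\Theta_\bt\neq\emptyset\quad\text{for all }\bt.
\end{equation}
The set $\Theta_\bt$ may be omitted from \eqref{eq:printed}, since it equals $\G_\bt$ when $\G\equivs\Theta$.
In the theorem below, (a) is the standing assumption, (b) replaces \eqref{eq:printed}, and (c) is added.

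\begin{theorem}\label{thm:main}
Fix $\lambda\in(0,1)$ and $\bs\in\Sc^m$.
\begin{enumerate}
\item[(1)] If $\G\equivs H$, then $\G\equivs\Theta$.
\item[(2)] If $\G\equivs\Theta$, then $\G\equivs H$, provided that
\begin{enumerate}
\item[(a)] $H$ is nonredundant;
\item[(b)] $\relint(H_\bt)$ meets $\G_\bt$ for every $\bt$;
\item[(c)] $\relint(H_\bt)$ is connected and dense in $H_\bt$ for every $\bt$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) When two functions have a common minimizer, a positive combination of them is minimized exactly where both are. That is,
\begin{equation}\label{eq:sum}
\G(\bp)\cap H(\bp)\ne\emptyset\quad\Longrightarrow\quad\Theta(\bp)=\G(\bp)\cap H(\bp),
\end{equation}
which gives (1).

(2) Both $L(\cdot;\bp)$ and $\Lreg(\cdot;\bp)$ are constant on $\G(\bp)=\Theta(\bp)$. Subtracting,
\begin{equation}\label{eq:tie}
\R(\cdot;\bp)\text{ is constant on }\G(\bp)\quad\text{for every }\bp.
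\end{equation}
Fix $\bt$ and consider the continuous function
\[
g(\bp)=\min_{\bt'\ne\bt}L(\bt';\bp)-L(\bt;\bp),
\qquad\text{for which }\G_\bt=\{g\ge0\}.
\]
If $g(\bp)=0$, then $\G(\bp)$ contains $\bt$ and another treatment, so $H(\bp)\neq\{\bt\}$ by \eqref{eq:tie}.
By (a), then, $g$ has no zero on $\relint(H_\bt)$, and by (b) it is positive somewhere on that set.
By (c) and the intermediate value theorem, $g>0$ on all of $\relint(H_\bt)$, and hence $g\ge0$ on $H_\bt$.

As $\bt$ was arbitrary, $\emptyset\ne H(\bp)\subseteq\G(\bp)$ for every $\bp$.
So the constant in \eqref{eq:tie} is the minimum of $\R(\cdot;\bp)$, which gives $\G(\bp)\subseteq H(\bp)$.
\end{proof}

Condition (c) holds whenever the level sets of $H$ are convex, because the relative interior of a convex set in finite dimensions is convex and dense in that set \citep[Theorems~6.2 and~6.3]{rock}.
In particular it holds for every affine regularizer.
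For these, the only change to the hypotheses of \citep{fin} is the relative interior in (b).

The repairs lose no true instance of the conclusion.
If $\G\equivs H$, then $H$ is nonredundant, and each $H_\bt=\G_\bt$ is convex and full-dimensional, so (a)--(c) hold.
Thus, for every regularizer,
\[
\G\equivs H\quad\Longleftrightarrow\quad\G\equivs\Theta\ \text{ and (a)--(c) hold}.
\]
The other alternative in the printed statement, a nonenforcing $\R$, has redundant $H$ and gives $\G\equivs\Theta$ by \eqref{eq:sum}.

\subsection{Redundant regularizers}
Once $H$ may be redundant, there are cases between ``nonenforcing'' and ``equivalent'' (Example~\ref{ex:redundant}).
The conclusion that covers them, along with both extremes, is an inclusion.

\begin{proposition}\label{prop:redundant}
Consider the statements
\begin{enumerate}
\item[(i)] $\G\equivs\Theta^\lambda$ for some $\lambda\in(0,1)$;
\item[(ii)] $\G\equivs\Theta^\lambda$ for all $\lambda\in(0,1)$;
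\item[(iii)] $\G(\bp)\subseteq H(\bp)$ for all $\bp$.
\end{enumerate}
For every regularizer, (ii) and (iii) are equivalent.
If $\R$ is affine and $H_\bt$ meets $\relint(\G_\bt)$ for every $\bt$, then all three are equivalent.
\end{proposition}

\begin{proof}
By \eqref{eq:sum}, (iii) implies (ii), which implies (i).
If $\G\equivs\Theta^\mu$ for all $\mu$ close to $1$, then (iii) follows by letting $\mu\to1$ in
$L^{\R,\mu}(\bt;\bp)\le L^{\R,\mu}(\bt';\bp)$, where $\bt\in\G(\bp)$ and $\bt'\in\T^m$.
In particular, (ii) implies (iii).

Now assume the additional hypotheses and $\G\equivs\Theta^\lambda$.
It suffices to show $\G\equivs\Theta^\mu$ for each $\mu\in(\lambda,1)$.
The affine regularizer $\R'=L^{\R,\mu}$ elicits $H'=\Theta^\mu$ and satisfies $L^{\R',\lambda/\mu}=\Lreg$.
By Theorem~\ref{thm:main}, we need only check (a) and (b) for $H'$.

Fix $\bt$ and take $\bq\in H_\bt\cap\relint(\G_\bt)$.
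Then $H'(\bq)=\{\bt\}$ by \eqref{eq:sum}, and by continuity the same holds near $\bq$.
So $H'_\bt$ is full-dimensional with $\bq$ in its relative interior, which gives (b).
Any other $\bp\in\relint(H'_\bt)$ lies strictly between $\bq$ and some $\bq'\in H'_\bt$.
For $\bt'\neq\bt$, the affine function $\R'(\bt';\cdot)-\R'(\bt;\cdot)$ is positive at $\bq$ and nonnegative at $\bq'$, hence positive at $\bp$.
This gives (a).
\end{proof}

\section{(Non)equivalence in binary classification}\label{sec:binary}
Let $\T=\Y=\{0,1\}$, and identify a distribution with $p=\Pr[Y=1]\in[0,1]$.

\subsection{Counterexamples to the printed converse}
Let $L$ be 0-1 loss, so $L(0;p)=p$ and $L(1;p)=1-p$.
For one agent the level sets are $\Gamma_0=[0,\frac12]$ and $\Gamma_1=[\frac12,1]$, and in general $\G_\bt=\prod_i\Gamma_{t^{(i)}}$.
In each example below, $\R$ is enforcing, \eqref{eq:printed} holds, and $\G\equivs\Theta$, yet $\G\not\equivs H$.
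Each violates exactly one of (a)--(c), so none of the three can be dropped.

\begin{example}[Only (b) fails]\label{ex:flip}
For any $m$ and $\lambda\in(0,1)$, let
\[
\R(\bt;\bp)=\frac{1-\lambda}{2\lambda}\bigl(1-L(\bt;\bp)\bigr).
\]
Then $\Lreg=\frac{1-\lambda}{2}(1+L)$, so $\G\equivs\Theta$.
The regularizer is affine and prefers the opposite label for every agent: $H_\bt=\G_{\mathbf 1-\bt}$.
Hence $H$ is nonredundant and differs from $\G$.
The point $(\frac12,\dots,\frac12)$ lies in every level set of all three properties, so \eqref{eq:printed} holds.
\end{example}

The last step of the proof in \citep{fin} uses \eqref{eq:printed} to exclude a permutation of the level sets.
Example~\ref{ex:flip} shows that it does not do so.
The next example shows that asking for interior intersections is not enough either.

\begin{example}[Only (c) fails]\label{ex:disconnected}
Let $m=1$ and $\lambda=\frac12$, and set
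\[
\R(0;p)=1,\qquad \R(1;p)=1+(1-2p)\bigl(p-\tfrac14\bigr)\ \ge\ \tfrac14 .
\]
Then $\Lreg(1;p)-\Lreg(0;p)=\frac12(1-2p)(p+\frac34)$ has the sign of $1-2p$, so $\G\equivs\Theta$.
However,
\[
H_0=[\tfrac14,\tfrac12],\qquad H_1=[0,\tfrac14]\cup[\tfrac12,1].
\]
The only ties of $H$ are at $\frac14$ and $\frac12$, so (a) holds.
The points $\frac13$ and $\frac34$ witness (b).
\end{example}

The proof in \citep{fin} also asserts that $\min_t\Lreg(t;\cdot)$ fails to be differentiable wherever $\min_t\R(t;\cdot)$ does.
In Example~\ref{ex:disconnected}, the latter function has a kink at $p=\frac14$, while the former equals $(1+p)/2$ near that point.

\begin{example}[Only (a) fails]\label{ex:redundant}
Let $m=2$ and $\R(\bt;\bp)=L(t^{(1)};p^{(1)})$.
For each $\lambda\in(0,1)$, the regularized loss gives both agents' losses positive weight, so $\G\equivs\Theta$.
The level sets $H_\bt=\Gamma_{t^{(1)}}\times[0,1]$ satisfy (b) and (c), but equal neither $\G_\bt$ nor $[0,1]^2$.
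\end{example}

\subsection{Common fairness metrics}
The nonequivalence results in \citep{fin} for fairness metrics remain true.
They need only \eqref{eq:tie}, whose derivation used none of (a)--(c).
For $c\in(0,1)$, consider the cost-sensitive loss $L(0;p)=(1-c)p$ and $L(1;p)=c(1-p)$, and let $\bp_c=(c,\dots,c)$.

\begin{corollary}\label{cor:test}
If $\R(\cdot;\bp_c)$ is not constant on $\{0,1\}^m$, then $\G\not\equivs\Theta^\lambda$ for every $\lambda\in(0,1)$.
\end{corollary}
\begin{proof}
We have $\G(\bp_c)=\{0,1\}^m$, so equivalence would contradict \eqref{eq:tie}.
\end{proof}

Suppose there are two nonempty groups $a$ and $b$.
Let $n_a$ be the size of group $a$, and let $\mathbf 1_a$ give treatment $1$ to exactly its members.
The four disparity regularizers of \citep{fin} have the form $\R=|F_a-F_b|$, with $F_a$ as below and $F_b$ defined likewise.
We take an empty average to be $0$.
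\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llc}
Metric & $F_a(\bt;\bp)$ & $\R(\mathbf 1_a;\bp_c)$\\ \hline
Demographic parity & $\mathrm{avg}\{t^{(i)}:s^{(i)}=a\}$ & $1$\\
False positive rate & $\mathrm{avg}\{1-p^{(i)}:s^{(i)}=a,\ t^{(i)}=1\}$ & $1-c$\\
False negative rate & $\mathrm{avg}\{(1-t^{(i)})p^{(i)}:s^{(i)}=a\}$ & $c$\\
Expected equal opportunity & $\frac{\sum_i t^{(i)}}{\sum_i p^{(i)}}\,\mathrm{avg}\{p^{(i)}:s^{(i)}=a,\ t^{(i)}=1\}$ & $n_a/m$
\end{tabular}
\end{center}
In every row $\R(\mathbf 0;\bp_c)=0<\R(\mathbf 1_a;\bp_c)$.
By Corollary~\ref{cor:test}, each of these regularizers changes the property at every weight.

In contrast, the bounded group loss regularizer of \citep{fin} is a positive reweighting of the agents' losses.
So is the calibration regularizer when $L$ is 0-1 loss, since then $|t-p|=L(t;p)$.
Both preserve the property by part (1) of Theorem~\ref{thm:main}.

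\section{Discussion and Conclusion}
A regularizer that preserves a property must respect the ties of the loss.
Together with connectedness, this observation proves the characterization proposed in \citep{fin}, once the side conditions are repaired.

\paragraph{Limitations}
Part (2) of Theorem~\ref{thm:main} has stronger hypotheses than the printed statement, and the counterexamples show that some strengthening is unavoidable.
As in \citep{fin}, the results concern finitely many treatments and exact minimization over all of $\T^m$.
They do not address restricted hypothesis classes.

\paragraph{Future work}
With a continuum of treatments the loss may have no ties at all, and a different argument would be needed.
It would also be useful to know how much an approximate form of \eqref{eq:tie} says about the set of distributions on which decisions change.

\end{document}
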